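# Distributed Optimization over Time-Varying Networks: No Finite Alphabet is as Good as Perfect Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— With real-valued messages, strongly convex distributed optimization over time-varying networks with a given spectral gap converges linearly, at a rate independent of the number of agents $n$. It is shown that no deterministic algorithm with a finite message alphabet can do this, even if its memory is unlimited and every message is signed and acknowledged. For every finite alphabet, the best error that can be guaranteed for all $n$ after $T$ rounds is $\exp(-\Theta(\sqrt T))$. For a given $n$ and without such feedback, the optimal number of rounds for accuracy $\epsilon\le n^{-2}$ is $\Theta(\log n\,\log(1/\epsilon))$. A one-bit broadcast algorithm attains both rates. The loss is caused by time variation: on a fixed graph of bounded degree, one bit suffices for averaging at a linear rate independent of $n$.**

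## I. Introduction

Agents that solve an optimization problem over a network must compress what they send, and it is natural to ask whether this has to slow them down. Reisizadeh, Touri, and Mohajer [1] showed that an error-feedback method with time-varying weights retains the standard sublinear rates of decentralized gradient descent. In their scheme, every message reaches every potential neighbor, including those whose current weight is zero. Their example quantizer also transmits a real-valued norm, and its required resolution depends on the size of the network.

This leaves open whether finitely many bits are as good as perfect information when links really appear and disappear. The benchmark is demanding. With exact messages, spectral gap $1/\chi$, and condition number $\kappa$, accuracy $\epsilon$ takes $\mathcal O(\chi\sqrt\kappa\log(1/\epsilon))$ rounds, however many agents there are [2]. We show that no deterministic finite-alphabet algorithm meets this benchmark, and we determine the rate that replaces it.

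**Related Works.** The scheme of [1] extends the compressed gossip method of [3]. On fixed graphs, zooming quantizers give linear convergence with finitely many bits [4], and even with one bit [5], although the guaranteed exponent in [5] decays polynomially in $n$. On time-varying graphs, a particular rounding scheme needs on the order of $\log n$ bits [6]. Ternary messages, chosen separately for each link, suffice in time polynomial in $n$ and $1/\epsilon$ if a connected set of links keeps recurring [7]. The method of [8] avoids replicas of neighbors' states by decoding modulo a known scale, and it matches sublinear rates. These works analyze specific algorithms and do not exclude a better code.

Our converses start from the *free edges* of [9], which are links that improve connectivity while carrying nothing new. The closest lower bound is that of [10], for exact computation by anonymous agents with one-bit messages. It places agents that send the same bit consecutively on a ring and counts histories. Rings mix slowly even with exact messages, whereas our networks must remain expanders in every round. Our algorithm borrows modulo decoding from [8], estimation through the phase of an averaged sinusoid from [11], and gradient tracking from [12].

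**Contributions.** We prove two converses that cover all deterministic algorithms, and we give a one-bit algorithm that matches both for every fixed alphabet. The obstruction is that a small group of agents can be hidden inside a larger group that sends the same symbol. Each symbol therefore forces only the heaviest group using it to communicate. About $\log(1/\epsilon)$ group sizes matter, and each needs about $\log(1/\epsilon)$ rounds of attention. We also show that the obstruction disappears on fixed graphs.

**Notation and Basic Terminology.** Let $[n]=\{1,\dots,n\}$, and let $\mathbf r$ be a positive stochastic vector. The *weight* of a set of agents is the sum of their $r_i$. For a matrix with rows $\mathbf x_i$, put $\|X\|_{\mathbf r}^2=\sum_ir_i\|\mathbf x_i\|^2$. For $x\in\mathbb R^n$, put $\bar x=\mathbf r^Tx$ and $\operatorname{Var}(x)=\|x-\bar x\mathbf 1\|_{\mathbf r}^2$. The letters $c,C$ denote positive absolute constants, and subscripts indicate further dependence. Throughout, $0<\epsilon\le1/2$.

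## II. Problem Setup and Main Results

### A. Problem Setup

Agent $i\in[n]$ knows a cost $f_i:\mathbb R^d\to\mathbb R$. The agents seek the minimizer $\mathbf x^\star$ of $\sum_ir_if_i$. In round $t$, agent $i$ hears agent $j$ exactly when $W_{ij}(t)>0$. After $T$ rounds the agents output the rows of a matrix $X(T)$, and the *error* is $\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}$.

An algorithm may use unlimited memory and computation. It may depend on the agent's name $i$, on $n$, and on all the parameters below.

### B. Assumptions

*Assumption 1 (**Communication**):* In each round, before learning anything about $W(t)$, every agent broadcasts a symbol from $[q]$. It then receives the unordered list of pairs (weight, symbol) of its in-neighbors. In the model *with feedback*, it is also told, free of charge, the name of each sender and the names of all agents that heard it.

Feedback allows replicas of neighbors' states and full knowledge of which messages were delivered.

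*Assumption 2 (**Connectivity**):* Each $W(t)$ is row-stochastic and satisfies $\mathbf r^TW(t)=\mathbf r^T$. For a given $\chi\ge1$ and all $x\in\mathbb R^n$,

$$\frac12\sum_{i,j}r_iW_{ij}(t)(x_i-x_j)^2\ge\frac{\operatorname{Var}(x)}{\chi}.\tag{1}$$

For symmetric matrices and uniform $\mathbf r$, this says that the spectral gap is at least $1/\chi$.

*Assumption 3 (**Objective Functions**):* Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The problem is scaled so that $\|\mathbf x^\star\|\le1$ and $\|\nabla f_i(0)\|\le L$.

*Averaging* is the special case $f_i(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf v_i\|^2$ with inputs $\|\mathbf v_i\|\le1$. Both converses use only this case.

### C. Main Results and Discussion

**Networks of Arbitrary Size.** The first result determines the optimal size-independent rate.

*Theorem 1:* Under Assumptions 1–3, the following hold.

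(a) Let $\chi\ge8000$, $q\ge2$, and $T\ge1$. For all sufficiently large $n$ and uniform $\mathbf r$, every deterministic algorithm, even with feedback, has an instance on which

$$\|X(T)-\mathbf 1\mathbf x^\star\|_{\mathbf r}\ge c\exp\left(-C\sqrt{qT/\chi}\right).\tag{2}$$

(b) A deterministic algorithm with $q=2$ and no feedback has error at most $\epsilon$ after $C_{d,\kappa}\,\chi^3\log^2(1/\epsilon)$ rounds. It does not use $n$, $\mathbf r$, or the agents' names.

Thus, for fixed $q,d,\kappa$ and $\chi\ge8000$, the optimal error is $\exp(-\Theta(\sqrt T))$. Enlarging the alphabet changes only the constant in the exponent.

**Networks of a Given Size.** For each $n$, linear convergence is possible, but its exponent must deteriorate with $n$.

*Theorem 2:* Under Assumptions 1–3 and without feedback, the following hold.

(a) Let $\chi\ge224$, $n\ge C$, and $\epsilon\le n^{-2}$, with $\mathbf r$ uniform. Every deterministic algorithm that guarantees error at most $\epsilon$ needs

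$$T\ge c\,\frac dq\,\log n\,\log\frac1\epsilon .$$

(b) A deterministic algorithm with $q=2$ guarantees error at most $\epsilon$ with

$$T\le C\,d\,\kappa\log(2d\kappa)\,\chi^3\,\log\frac2{r_{\min}}\,\log\frac1\epsilon .$$

In particular, for fixed $d,\kappa,\chi$, matching the rate of perfect information without feedback requires at least $\log_2\log n-\mathcal O(1)$ bits per message.

**Fixed Networks.** When the links persist, feedback does preserve a size-independent linear rate.

*Theorem 3:* Let $\mathbf r$ be uniform, and let $W(t)=W$ be symmetric, satisfy (1), and have maximum degree at most $\Delta$. With feedback and $q=2$, scalar averaging can be solved deterministically to error $\epsilon$ in $C\chi\log(2\chi\Delta)\log(1/\epsilon)$ rounds.

*Remark 1:* The networks in both converses are undirected, are connected in every round, and have degree at most $8$ and nonzero weights at least $1/16$. They therefore satisfy the connectivity assumption of [1] with $B=1$. There is no conflict with the theorems of [1], which concern sublinear rates, constants depending on $n$, and messages that are always delivered.

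*Remark 2:* The proof of (2) also covers privately randomized algorithms, in root mean square, if the network may react to the transmitted symbols. We make no claim about randomized algorithms on a network chosen in advance. The dependence on $q$, $\chi$, and $\kappa$ is not claimed to be tight.

## III. Proofs and Discussions

Lemma 1 and Propositions 1–3 build the algorithm. Lemma 2 and Propositions 4–6 build the hard networks. The theorems are assembled at the end.

**Building Blocks of the Algorithm.** Since neighbors change, the successive bits of a number cannot be delivered to the same receiver. We instead make each bit useful by itself.

Fix finitely many disjoint intervals, called *cells*, with lengths $a_\ell$ and midpoints $\theta_\ell$. Let $a(y)$ be the length of the cell containing $y$, or $0$ if there is none. A *sweep* on $y\in\mathbb R^n$ uses one round per cell. In the round $t$ of cell $\ell$, agent $i$ broadcasts $u_{i\ell}=1\{y_i>\theta_\ell\}$ and computes $g_{i\ell}=\sum_jW_{ij}(t)(u_{j\ell}-u_{i\ell})$. At the end of the sweep it sets

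$$y_i^+=y_i+\frac14\sum_\ell a_\ell g_{i\ell}.$$

*Lemma 1:* A sweep preserves the mean. It also keeps the values inside any closed interval that contains them and all the cells. If $Y,Y'$ are the values of two agents drawn independently from $\mathbf r$, then

$$\operatorname{Var}(y^+)\le\operatorname{Var}(y)-\frac1{8\chi}\mathbb E\left|\int_Y^{Y'}a\right|+\frac12\mathbb E\,a(Y)^2.\tag{3}$$

*Proof:* Stationarity gives $\sum_ir_ig_{i\ell}=0$, so the mean is preserved. We have $g_{i\ell}\in[0,1]$ if $y_i\le\theta_\ell$, and $g_{i\ell}\in[-1,0]$ otherwise. A cell with $\theta_\ell\ge y_i$ has at least half its length above $y_i$. Hence $y_i$ moves at most halfway toward the top of the cells, and likewise toward the bottom.

Let $A_{i\ell}$ be the total length of the cells whose midpoints lie on the same side of $y_i$ as $\theta_\ell$ and are no farther from $y_i$. Treating the two sides separately gives

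$$\Big(\sum_\ell a_\ell g_{i\ell}\Big)^2\le2\sum_\ell a_\ell|g_{i\ell}|A_{i\ell}.$$

Also $\sum_ir_ig_{i\ell}y_i=-\sum_ir_i|g_{i\ell}||y_i-\theta_\ell|$. Therefore

$$\operatorname{Var}(y^+)-\operatorname{Var}(y)\le\sum_{i,\ell}r_ia_\ell|g_{i\ell}|\left(\frac{A_{i\ell}}8-\frac{|y_i-\theta_\ell|}2\right).$$

If $y_i$ is outside cell $\ell$, then $a_\ell\le A_{i\ell}\le2|y_i-\theta_\ell|$, so the bracket is at most $-a_\ell/8$. If $y_i$ is inside, the bracket is at most $a_\ell/8$. The sum is thus at most

$$-\frac18\sum_\ell a_\ell^2\sum_ir_i|g_{i\ell}|+\frac14\mathbb E\,a(Y)^2.$$

By (1), $\sum_ir_i|g_{i\ell}|\ge\chi^{-1}\Pr(\theta_\ell\text{ separates }Y,Y')$. The sum of $a_\ell^2$ over the separating midpoints is at least $|\int_Y^{Y'}a|-a(Y)^2-a(Y')^2$. This proves (3). ■

*Proposition 1 (Contraction):* Let $0<\theta<1$, $s>0$, and $y\in[-R,R]^n$. In $C_\theta\chi^3\log(2+R/s)$ one-bit rounds, the agents obtain $y'$ with the same mean as $y$, with $|y_i'|\le2(R+s)$, and with

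$$\operatorname{Var}(y')\le\theta\left(\|y\|_{\mathbf r}^2+s^2\right).$$

*Proof:* Put $\eta=\theta/(64\chi)$ and $\gamma=\eta/(64\chi)$. Use consecutive cells with endpoints $\pm s((1+\eta)^\ell-1)$, $\ell=0,1,\dots$, stopping once $[-R,R]$ is covered. There are $\mathcal O(\eta^{-1}\log(2+R/s))$ cells, all within distance $2(R+s)$ of the origin. On them,

$$\eta|y|/2\le a(y)\le\eta(|y|+s).$$

Write $V$ for the current variance. Since $\big|\int_Y^{Y'}|y|\,dy\big|\ge(Y-Y')^2/4$ and $\eta^2=\theta\gamma$, inequality (3) gives

$$V^+\le(1-2\gamma)V+\eta^2(V+\bar y^2+s^2)\le(1-\gamma)V+\gamma\theta(\bar y^2+s^2).$$

Perform $\lceil\gamma^{-1}\ln(1/\theta)\rceil$ sweeps. ■

*Proposition 2 (Reliable Estimation):* Let $y\in[-1,1]^n$, and let $D$ be a positive integer. In $C\chi^3D$ one-bit rounds, all agents outside a set of weight at most $2^{-D}$ learn $\bar y$ to within $\zeta=10^{-3}$.

*Proof:* We first show how to amplify a majority. Suppose that the agents hold bits and that the ones have weight $\delta\le1/8$. Divide $[1/4,3/4]$ into $\lceil256\chi\rceil$ cells of equal length $a$. Starting from the bits, perform $N=\lceil256\chi/a\rceil$ sweeps.

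The values stay in $[0,1]$ with mean $\delta$, so $\Pr(Y\ge1/4)\le4\delta\le1/2$. By (3),

$$V^+\le V-\frac a{32\chi}\Pr(Y\ge1/2)+2a^2\delta.$$

Initially $V\le\delta$. Hence the average of $\Pr(Y\ge1/2)$ over the sweeps is at most $32\chi\delta/(aN)+64\chi a\delta\le\delta/4$.

Let an agent's new bit be $1$ if its value was at least $1/2$ at the start of at least half the sweeps. The new ones have weight at most $\delta/2$. The same calculation for $1-Y$ shows that this procedure also halves a minority of zeros of weight at most $1/8$. It takes $\mathcal O(\chi^3)$ rounds.

Now apply Proposition 1 to $y$ with $R=s=1$ and $\theta=\zeta^2/64$. By Chebyshev's inequality, the agents with $|y_i'-\bar y|\ge\zeta/2$ have weight at most $1/8$. For each of the $4001$ multiples $w$ of $\zeta/2$ in $[-1,1]$, amplify the bit $1\{y_i'>w\}$ a total of $D+9$ times.

Outside a set of weight at most $2^{-D}$, the result is $1$ for every $w\le\bar y-\zeta/2$ and $0$ for every $w\ge\bar y+\zeta/2$. Each agent outputs the largest $w$ with result $1$, or $-1$ if there is none. ■

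Call an agent *bad* once it has belonged to the exceptional set of some call to Proposition 2, and *good* otherwise. Each agent keeps a state $x_i$, whose weighted mean is conserved exactly, and a *reference* $b_i$ that estimates this mean.

*Proposition 3 (Halving Stage):* Let $0<s\le4$, $|\bar x|\le2$, and $\operatorname{Var}(x)\le s^2$, and let $|b_i-\bar x|\le s$ for all good agents. Two calls to Proposition 2 and one call to Proposition 1 produce states $x'$ with mean $\bar x$ and references $b'$ such that

$$\operatorname{Var}(x')\le s^2/4,\qquad|b_i'-\bar x|\le s/8\ \text{ for all good agents},$$

provided that the bad agents still have weight at most $(s/32)^2$.

*Proof:* Estimate the means of the real and imaginary parts of $e^{\mathrm ix_j/(8s)}$. The linear term of the Taylor expansion about $\bar x$ averages to zero, so

$$\Big|\sum_jr_je^{\mathrm ix_j/(8s)}-e^{\mathrm i\bar x/(8s)}\Big|\le\frac1{128}.$$

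A good agent's estimate is therefore within $0.01$ of $e^{\mathrm i\bar x/(8s)}$. Its argument determines $\bar x$ modulo $16\pi s$ to within $s/8$. The agent takes the branch nearest to $b_i$, which is the correct one. Every agent clips its result to $[-2,2]$ to obtain $b_i'$. Accounting for the bad agents,

$$\|b'-\bar x\mathbf 1\|_{\mathbf r}\le s/8+4(s/32)=s/4.$$

Apply Proposition 1 with $\theta=1/48$ to $y=x-b'$, which satisfies $\|y\|_{\mathbf r}\le5s/4$. Then $\operatorname{Var}(y')\le s^2/16$. The vector $x'=b'+y'$ has mean $\bar x$ and standard deviation at most $s/2$. ■

**Hard Networks with Feedback.** We use Friedman's theorem [13]: the second adjacency eigenvalue of a uniformly random simple $4$-regular graph is at most $2\sqrt3+o(1)$, with probability tending to one as its size grows. Call a $4$-regular graph an *expander* if its Laplacian gap is at least $1/2$. Large random $4$-regular graphs are thus expanders with high probability.

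Fix $T$, and set

$$\beta=4000/\chi\le1/2,\qquad K=2+\lceil2\sqrt{\beta qT}\rceil.$$

The adversary assigns each agent a secret *site* in $\Omega=\{0,\dots,K\}$. The site law is $\pi(z)=2^{-K-z}$ for $z\ge1$, with the remaining mass at $0$.

*Lemma 2:* Let $Z\sim\pi$, and let $\Sigma:\Omega\to[q]$ be a random map independent of $Z$. Call a site a *head* if no smaller site has the same value under $\Sigma$, and let $p_z$ be the probability that $z$ is a head. Define a Markov kernel by

$$P(z,0)=\beta p_z,\qquad P(0,z)=\beta p_z\pi(z)/\pi(0)\qquad(z\ge1),$$

with all remaining mass on the diagonal. Let $Z'\sim P(Z,\cdot)$ and $\Gamma=(\Sigma,\Sigma(Z))$. Then $Z'\sim\pi$, and every real function $\phi$ satisfies

$$\operatorname{Var}\phi(\Gamma)\le\frac4\beta\,\mathbb E\operatorname{Var}(\phi(\Gamma)\mid Z').\tag{4}$$

*Proof:* The kernel is reversible for $\pi$ and its diagonal entries are at least $1/2$, so its spectrum lies in $[0,1]$. Put

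$$u(z)=\mathbb E\,\phi(\Sigma,\Sigma(z)),\quad A=\mathbb E(\phi(\Gamma)-u(Z))^2,\quad B=\sum_z\pi(z)p_z(u(z)-u(0))^2.$$

With norms taken in $L^2(\pi)$,

$$\mathbb E\operatorname{Var}(\phi(\Gamma)\mid Z')=A+\|u\|^2-\|Pu\|^2\ge A+\langle u,(I-P)u\rangle=A+\beta B.$$

Each head carries at least half the $\pi$-mass of its level set of $\Sigma$. Consequently,

$$\operatorname{Var}\phi(\Gamma)\le2\,\mathbb E\sum_{z\text{ head}}\pi(z)\big(\phi(\Sigma,\Sigma(z))-u(0)\big)^2\le4(A+B).\quad\blacksquare$$

Fix an algorithm for $n$ agents, possibly with private seeds, and extend it arbitrarily to impossible observations. We define the law $\mathbb P$ of the *record* of one ideal agent. The agent has a uniform name $J\in[n]$, its seed, and an independent site $Z(0)\sim\pi$. Its input has first coordinate $v=1\{Z(0)\ge1\}$ and all other coordinates zero. Round $t$ has four steps.

1. The agent computes its symbol $S(t)$ from what it has observed.
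2. Set $\Sigma_t(Z(t-1))=S(t)$. For every other site $z$, draw $\Sigma_t(z)$ independently from the conditional law of $S(t)$ given $J$ and $Z(t-1)=z$. The agent's *color* is $\Gamma(t)=(\Sigma_t,S(t))$.
3. Draw $Z(t)\sim P_t(Z(t-1),\cdot)$ with fresh randomness, where $P_t$ is the kernel of Lemma 2 for the law of $\Sigma_t$.
4. The agent hears five independent pairs (name, symbol), each with weight $1/10$, and is told that these five agents heard it. Four pairs are drawn from the law of $(J,S(t))$ given its color. The fifth is drawn from the law of $(J,S(t))$ given its site $Z(t)$.

The record contains all these variables, but the algorithm does not see the sites or the maps $\Sigma_t$. The site path is a Markov chain independent of $J$. Given $J$ and $Z(t-1)$, the map $\Sigma_t$ has a product law that does not depend on $Z(t-1)$. Hence

$$(J,\Sigma_t)\ \text{ is independent of }\ Z(t-1),\tag{5}$$

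and Lemma 2 applies in step 3.

*Proposition 4:* There are laws $\mathbb P^+$ and $\mathbb P^-$, whose densities with respect to $\mathbb P$ are functions of $Z(T)$ with values in $[1/2,3/2]$, such that:

(i) $\mathbb E^+v-\mathbb E^-v\ge8^{-K}$;

(ii) the conditional laws used in step 4 are the same under $\mathbb P^\pm$ as under $\mathbb P$;

(iii) under $\mathbb P^\pm$, each pair $(\Gamma(t),Z(t))$ satisfies (4) with $12$ in place of $4$.

*Proof:* A map has at most $q$ heads, so some site $z\ge1$ has $\sum_tp_z(t)\le qT/K$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the probability of staying at $z$ throughout, having started there, is

$$\prod_t(1-\beta p_z(t))\ge4^{-\beta qT/K}\ge2^{-K/2}\ge2^{1-K}.$$

Take the densities $1\pm\frac12\big(1\{Z(T)=z\}-\pi(z)\big)$. As $\mathbb Ev\le2^{-K}$,

$$\mathbb E^+v-\mathbb E^-v=\operatorname{Cov}\big(v,1\{Z(T)=z\}\big)\ge\pi(z)(2^{1-K}-2^{-K})\ge8^{-K}.$$

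This change of measure is a Doob transform. On the record through step 3 of round $t$, its density is a function of $Z(t)$. It therefore preserves the law of $(J,S(t))$ given $Z(t)$.

On the record through step 2, its density is a function of $Z(t-1)$. By (5), $J$ is independent of $Z(t-1)$ given the color, and the color determines $S(t)$. So the law of $(J,S(t))$ given the color is also preserved. This proves (ii).

Both sides of (4) are minima of mean squares, so each changes by a factor in $[1/2,3/2]$. This proves (iii). ■

We next realize both laws on finite networks by a propagation-of-chaos argument (cf. [14]).

*Proposition 5:* Fix a sign. Consider algorithms for a sequence $n\to\infty$ along which the law of each $(\Gamma(t),Z(t))$ under $\mathbb P^\pm$ converges. There are independent random inputs and symbol-dependent networks, of degree at most $5$ and satisfying (1), for which the record of a uniformly chosen agent is within $o(1)$ of $\mathbb P^\pm$ in total variation.

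*Proof:* *Construction.* Give the agents independent site paths drawn under $\mathbb P^\pm$, with the corresponding inputs. In each round, observe their symbols and assign colors by step 2, using the conditional laws of the ideal process. Merge all colors of limiting probability zero into one color of positive limiting probability. The number of colors does not depend on $n$.

Put a uniformly random $4$-regular graph on each color class, and a uniformly random maximum matching on the agents at each site $Z(t)$. Let $\mathcal L_1,\mathcal L_2$ be the two Laplacians, and set

$$\mathcal L=\mathcal L_1+\mathcal L_2,\qquad W(t)=I-\mathcal L/10.$$

If this is impossible or violates (1), use the Laplacian of a fixed expander on $[n]$ instead. We show below that this happens with probability $o(1)$.

*Records.* We claim that, for every fixed $k$, the records of $k$ independently sampled agents are within $o(1)$ in total variation of $k$ independent records under $\mathbb P^\pm$. Here a partial record includes the whole site path. The claim holds initially. It is preserved by steps 1–3, which act separately on distinct agents.

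Consider step 4. The case $k=2$ and Chebyshev's inequality show that the frequencies of colors and sites converge in probability. Thus all classes have size proportional to $n$, and only $o(n)$ agents are recolored. The random graphs have bounded degree and are invariant under permutations within classes. Given all current records, the neighbors of the sampled agents are therefore, up to $o(1)$, independent uniform members of the appropriate classes.

A uniform member of a class can be obtained as the first member in a sequence of independently sampled agents. Truncate these sequences at length $M$, and apply the claim to $k+5kM$ agents. Let $n\to\infty$ and then $M\to\infty$. It follows that the neighbors' records are asymptotically independent copies under $\mathbb P^\pm$, conditioned on color or on site. By Proposition 4(ii), this is exactly step 4.

*Spectral gap.* Write $\mathbb E_\infty$ and $\operatorname{Var}_\infty$ for the limiting law of $(\Gamma,Z)=(\Gamma(t),Z(t))$, which inherits Proposition 4(iii). The preceding argument also shows that the frequencies of color pairs along the matching converge to those of two colors that are conditionally independent given $Z$.

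So, with probability $1-o(1)$, every color has at most twice its limiting frequency, every pair has at least half its limiting frequency, and all the regular graphs are expanders. On this event, take $x\in\mathbb R^n$, and let $y_i=\phi(\Gamma_i)$ be the mean of $x$ over the color class of $i$. In the Euclidean norm,

$$\|x-y\|^2\le2x^T\mathcal L_1x,\qquad y^T\mathcal L_2y\le2x^T\mathcal L_2x+4\|x-y\|^2\le8x^T\mathcal Lx,$$

and

$$\|y-\bar y\mathbf 1\|^2\le2n\operatorname{Var}_\infty\phi\le\frac{24n}\beta\,\mathbb E_\infty\operatorname{Var}_\infty(\phi\mid Z)\le\frac{48}\beta\,y^T\mathcal L_2y.$$

Hence $\|x-\bar x\mathbf 1\|^2\le(400/\beta)\,x^T\mathcal Lx=\chi\,x^T(I-W(t))x$, which is (1). The fixed expander is thus used with probability $o(1)$, and the induction continues to the next round. ■

**Hard Networks of a Given Size.** Fix an absolute constant $n_0>32$ such that expanders exist on every number of vertices at least $n_0$, and let $n\ge2n_0$. We use the Sauer–Spencer theorem [15]: two graphs on $N$ vertices, with maximum degrees satisfying $2\Delta_1\Delta_2<N$, can be placed on the same vertex set without common edges.

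In each round, let $V_\sigma$ be the set of agents sending $\sigma$.

- If $|V_\sigma|>n_0$, *hide* its $\lfloor|V_\sigma|/2\rfloor$ members with the smallest names, and let $\rho_\sigma$ be the largest hidden name.
- Otherwise, hide nobody and set $\rho_\sigma=0$.

The remaining members form the *exposed* set $E_\sigma=\{i\in V_\sigma:i>\rho_\sigma\}$. Since at most $\rho_\sigma$ members are hidden,

$$|E_\sigma|\le\rho_\sigma+n_0.\tag{6}$$

Put on $E=\bigcup_\sigma E_\sigma$ an expander that depends only on $E$. On each $V_\sigma$ with $\rho_\sigma>0$, put an expander sharing no edge with it. Let $\mathcal L$ be the Laplacian of the union, and set $W(t)=I-\mathcal L/16$. The *transcript* is the list of all pairs $(\rho_\sigma,E_\sigma)$ over the $T$ rounds.

*Proposition 6:* These networks satisfy (1) with $\chi=224$. Suppose that a deterministic algorithm without feedback guarantees error at most $\epsilon$, and that the inputs come from a set whose points are more than $3n\epsilon$ apart. Then the transcript determines all the inputs.

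*Proof:* For the gap we use only that every class without an expander is fully exposed, and that at least a third of every other class is exposed. Let $m$ and $m_\sigma$ be the means of $x$ on $E$ and on $V_\sigma$. For a class with an expander,

$$|V_\sigma|(m_\sigma-m)^2\le6\sum_{i\in E_\sigma}\left[(x_i-m_\sigma)^2+(x_i-m)^2\right].$$

It follows that

$$\sum_i(x_i-m)^2\le7\sum_{\sigma:\rho_\sigma>0}\ \sum_{i\in V_\sigma}(x_i-m_\sigma)^2+6\sum_{i\in E}(x_i-m)^2\le14\,x^T\mathcal Lx,$$

which gives (1).

Now let two input assignments have the same transcript, with $\mathbf v_i\ne\mathbf v_i'$. Form a third execution from the first by replacing $\mathbf v_i$ with $\mathbf v_i'$. In each round, keep the graph on $E$, and put expanders edge-disjoint from it on the current classes with $\rho_\sigma>0$. We show by induction that agent $i$ observes what it did in the second execution, while all other agents observe what they did in the first.

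If $i$ is exposed, it sends the same symbol in both executions. If it is hidden, it sends in both a symbol with $\rho_\sigma>0$. So at most one hidden agent moves between such classes. These classes still have at least $n_0$ members, of which at least a third are exposed, and the new network satisfies (1).

Each agent hears four copies of its own symbol exactly when that symbol has $\rho_\sigma>0$. Everything else that it hears is determined by the transcript. This completes the induction.

Thus $n-1$ agents give the same outputs in two valid executions whose optimizers differ by $(\mathbf v_i-\mathbf v_i')/n$. The triangle inequality gives $\sqrt{1-1/n}\,\|\mathbf v_i-\mathbf v_i'\|/n\le2\epsilon$, a contradiction. ■

*Proof of Theorem 1(a):* Suppose that for infinitely many $n$ some algorithm guarantees root-mean-square error at most $8^{-K}/3$. Pass to a subsequence on which Proposition 5 applies for both signs.

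Let $Y$ be the first coordinate of the ideal agent's output, clipped to $[0,1]$, and let $m^\pm=\mathbb E^\pm v$. By Proposition 4,

$$\sum_\pm\mathbb E^\pm(Y-m^\pm)^2\ge\frac12\,\mathbb E\sum_\pm(Y-m^\pm)^2\ge\frac{(m^+-m^-)^2}4\ge\frac{8^{-2K}}4.$$

In the finite networks, the first coordinate of $\mathbf x^\star$ differs from $m^\pm$ by $o(1)$ in probability. For one of the signs, the expected squared error is therefore at least $8^{-2K}/8-o(1)$. This is a contradiction.

For a deterministic algorithm, some realization of the adversary's randomness gives fixed inputs and a fixed matrix sequence with error above $8^{-K}/3$. Substituting the value of $K$ gives (2). ■

*Proof of Theorem 2(a):* By a volume argument, the unit ball contains at least $(3n\epsilon)^{-d}$ points that are more than $3n\epsilon$ apart. Draw the inputs independently and uniformly from them.

For $\ell\le n$, let $\Pi_\ell$ be the list of all pairs $(\rho_\sigma,E_\sigma\cap[\ell])$. This list and the inputs of the agents $i>\ell$ determine the whole transcript. Indeed, round by round they determine those agents' symbols, then the sets $E_\sigma$, and then what those agents hear. By Proposition 6 and the independence of the inputs, the entropy of $\Pi_\ell$ satisfies

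$$H(\Pi_\ell)\ge\ell d\ln\frac1{3n\epsilon}.$$

The set $E_\sigma\cap[\ell]$ is empty if $\rho_\sigma\ge\ell$. The number of subsets of $[\ell]$ with at most $k$ elements is at most $e^{2\sqrt{k\ell}}$. Hence (6) gives

$$d\ln\frac1{3n\epsilon}\le\sum_{t,\sigma}\left(\frac{\ln(n+1)}\ell+2\,\mathbb E\left[1\{\rho_\sigma(t)<\ell\}\sqrt{\frac{\rho_\sigma(t)+n_0}\ell}\right]\right).$$

Sum this over the powers of two $\ell\in[\sqrt n,n]$. For each pair $(t,\sigma)$, the right side contributes geometric series with total at most $C$. Therefore

$$\left\lfloor\tfrac12\log_2n\right\rfloor d\ln\frac1{3n\epsilon}\le CqT.$$

For $\epsilon\le n^{-2}$ and large $n$, the last logarithm is at least $\frac14\ln(1/\epsilon)$. ■

*Proof of Theorems 1(b) and 2(b):* The maps $G_i(\mathbf z)=\mathbf z-\nabla f_i(\mathbf z)/L$ are $(1-1/\kappa)$-Lipschitz, and $\sum_ir_iG_i(\mathbf x^\star)=\mathbf x^\star$. Put $\lambda=1-1/(2\kappa)\ge1/2$. Starting from $Z^0=0$, we construct matrices $Z^k$ with rows $\mathbf z_i^k$ such that

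$$\|Z^k-\mathbf 1\mathbf x^\star\|_{\mathbf r}\le\lambda^k.\tag{7}$$

Given (7), the vector $\mathbf m^k=\sum_ir_iG_i(\mathbf z_i^k)$ is within $(1-1/\kappa)\lambda^k$ of $\mathbf x^\star$, and so $\|\mathbf m^k\|\le2$. It suffices to produce $Z^{k+1}$ with mean $\mathbf m^k$ and with $\|Z^{k+1}-\mathbf 1\mathbf m^k\|_{\mathbf r}\le\lambda^k/(2\kappa)$.

For $k=0$, start from the states $G_i(0)$ and zero references. For $k\ge1$, keep the previous references and start from the states

$$\mathbf z_i^k+G_i(\mathbf z_i^k)-G_i(\mathbf z_i^{k-1}).$$

These states have mean $\mathbf m^k$. Their distance from $\mathbf 1\mathbf x^\star$ is at most $2\lambda^k+\lambda^{k-1}\le4\lambda^k$. In each coordinate, a good agent's reference is within $\lambda^{k-1}/2$ of $\mathbf m^{k-1}$, and hence within $4\lambda^k$ of $\mathbf m^k$.

Proposition 3 thus applies to each coordinate with $s=4\lambda^k$. Run $\lceil\log_2(8\kappa\sqrt d)\rceil$ stages per coordinate, halving $s$ each time, to obtain $Z^{k+1}$. Stop after $\lceil2\kappa\ln(1/\epsilon)\rceil$ values of $k$. Each stage takes $\mathcal O(\chi^3(D+\log(2+R/s)))$ rounds, so it remains to choose $D$ and $R$.

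For Theorem 2(b), take $D=\lceil\log_2(2/r_{\min})\rceil$, so that no agent is ever bad. The bound $\|y\|_{\mathbf r}\le5s/4$ in Proposition 3 allows $R=2s/\sqrt{r_{\min}}$. Multiplying by the number of stages gives the claim.

For Theorem 1(b), there are at most $C_{d,\kappa}\log(1/\epsilon)$ stages, and all their scales are at least $c_{d,\kappa}\epsilon$. A choice $D\le C_{d,\kappa}\log(1/\epsilon)$ therefore keeps the total bad weight below $(s/32)^2$ throughout. By Proposition 1 and the Lipschitz property of $G_i$, a common a priori bound on the states grows by at most a factor $C_d$ per stage or gradient step. We may thus take $\log(2+R/s)\le C_{d,\kappa}\log(1/\epsilon)$, and the claim follows. ■

*Proof of Theorem 3:* We use difference coding as in [1], [3], [4], with local scales that are raised ahead of an approaching disturbance. Let $U=(I+W)/2$, let $A$ be the least power of two that is at least $4(\Delta+1)$, and let $\omega=1/(32A\chi)$. Write $B(i,h)$ for the graph ball of radius $h$ around $i$.

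Start from $x(0)=v$, $\hat x(-1)=0$, and $s_i(0)=1$. In iteration $k$, agent $i$ describes $w_i(k)=x_i(k)-\hat x_i(k-1)$ to precision $\omega s_i(k)$. This defines a replica $\hat x_i(k)$ whose error $e_i(k)=\hat x_i(k)-x_i(k)$ satisfies $|e_i(k)|\le\omega s_i(k)$. Set

$$x(k+1)=x(k)+(U-I)\hat x(k),$$

which preserves the mean. Let $s_i(k+1)$ be the least integer power of two that is at least both $|w_i(k+1)|$ and $A^{-1}\max_{B(i,2)}s(k)$.

For $k\ge1$,

$$w(k+1)=Uw(k)+(U-2I)e(k)+e(k-1).$$

Since $s_j(k-1)\le As_j(k)$, this gives $|w_j(k+1)|\le5\max_{B(j,1)}s(k)$. The same bound is immediate for $k=0$.

By induction, neighbors $i,j$ satisfy $s_j(k)\le10As_i(k)$. For the first term defining $s_j(k+1)$, use $B(j,1)\subset B(i,2)$. For the second, use $B(j,2)\subset B(i,3)$ and the induction hypothesis.

It follows that $\max_{B(i,1)}s(k)/s_i(k)$ and $s_i(k+1)/s_i(k)$ are powers of two in $[1/A,100A]$. Broadcasting these two ratios and the quantized value of $w_i/s_i\in[-1,1]$ implements an iteration in $\mathcal O(\log(2\chi\Delta))$ one-bit rounds.

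Finally, put $\xi_k=\|x(k)-\bar v\mathbf 1\|_{\mathbf r}$ and $\psi_k=\|s(k)\|_{\mathbf r}$. Since $w(k+1)=(U-I)x(k)+(U-2I)e(k)$ and $|B(i,2)|\le(\Delta+1)^2$,

$$\xi_{k+1}\le\Big(1-\frac1{2\chi}\Big)\xi_k+\omega\psi_k,\qquad\psi_{k+1}\le2\xi_k+\Big(4\omega+\frac14\Big)\psi_k.$$

Hence $\xi_k+\psi_k/(8\chi)$ is initially at most $2$ and contracts by the factor $1-1/(4\chi)$ in every iteration. ■
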